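# Exact Asymptotics of the Bayes and Minimax Risk for Locating a Signal in a Long Interval

Claude

*Autonomous unpublished manuscript*

***Abstract*—A known signal of unit duration is observed in Gaussian white noise at an unknown location $0\le\theta\le L$. For large $L$ we give upper and lower bounds for the Bayes risk under a uniform prior. They agree within a factor $1+O(1/L)$, uniformly over all signals and all signal to noise ratios $Q$. For a signal whose autocorrelation behaves like a power at the origin, we evaluate both the Bayes and the minimax risk within a factor $1+o(1)$ as $L\to\infty$, uniformly in $Q\ge1$. For any fixed signal and fixed $Q$ we find the second-order terms of both risks. This disproves a conjecture of Brown and Liu and answers a question of theirs.**

***Index Terms*—Bayes risk, minimax risk, threshold effect, time delay estimation.**

## I. Introduction

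Suppose that one observes
$$dr(t)=s(t-\theta)\,dt+\sigma\,d\beta(t),\qquad 0\le\theta\le L,$$
where $\beta$ is Brownian motion and $s\neq0$ is a known square integrable signal vanishing outside $[0,W]$. An estimator $\tilde\theta$ has risk $R(\theta,\tilde\theta)=E_\theta(\tilde\theta-\theta)^2$. We study
$$B(L)=\inf_{\tilde\theta}\frac1L\int_0^LR(\theta,\tilde\theta)\,d\theta,\qquad M(L)=\inf_{\tilde\theta}\sup_{0\le\theta\le L}R(\theta,\tilde\theta).$$
We take $W=1$. For general $W$, replace $L$ by $L/W$ and multiply the risks by $W^2$. Observations outside $[0,L+1]$ are independent noise and change neither risk, so we let $t$ range over the whole line. Put
$$Q=q^2=\sigma^{-2}\int s^2,\qquad \rho(u)=\frac{\int s(t)s(t-u)\,dt}{\int s^2}.$$

Brown and Liu [3, Theorem 4.2] proved that, for $\tau=[L]\ge2$,
$$B(L)\ge\frac{L^2(\tau^2-1)}{12\tau(\tau+2e^Q-2)}.\tag{1.1}$$
Their Theorem 4.3 gives, for fixed $Q$,
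$$B(L)\ge\frac{L^2}{12}\Big[1-\frac{e^Q-1}{\tau}+O(\tau^{-2})\Big].\tag{1.2}$$
They conjectured that (1.2) is sharp, and they left open the term that follows $L^2/4$ in the expansion of $M(L)$.

Section II replaces these lower bounds, for large $L$, by matching upper and lower bounds that hold for every signal and every $Q$. Section III evaluates them, and also the minimax risk, when $1-\rho$ behaves like a power at the origin. Section IV settles the two questions just mentioned. Section V works out examples, and Section VI contains the proofs.

Other general lower bounds are due to Ziv and Zakai [21], Bellini and Tartara [2], Chazan, Zakai, and Ziv [5], and Weiss and Weinstein [17]. For fixed $L$ and $Q\to\infty$, the limiting risk for discontinuous signals was found by Ibragimov and Khas'minskii [8], and its constant was evaluated by Rubin and Song [14]. Related detection problems lead to stable limit laws; see Dobrushin [6] and Burnashev and Begmatov [4].

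*The Threshold Phenomenon:* A classical approximation writes the risk of the maximum likelihood estimator (mle) as a local term plus an anomalous term, the latter computed from the error probability of orthogonal signals [16], [18]. It identifies the critical values $Q/\log L=2,8,12$; Merhav [11] gives an account on the exponential scale. Upper bounds of this form for the rectangular signal appear in Zakai and Ziv [20] and in Lev and Khina [10]. The threshold $Q=2\log L$ also occurs in the estimation of one of $L$ orthogonal vectors [12].

Thus the two-term form and the critical values are known. What we add is the exact asymptotic value of the optimal risks, including the factors in front of the exponentials, with no restriction on how fast $Q$ grows with $L$. To our knowledge this is new even for the rectangular signal. For that signal and $Q=\lambda\log L$ with $1<\lambda<2$, all four bounds in [3] are $o(L^2)$, although $B(L)\sim L^2/12$. For $8<\lambda<12$, the risk exceeds the bound of [5] by a factor asymptotic to $LQ/16$.

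## II. Matching Bounds for Large L

Let $E$ denote expectation when no signal is present. The likelihood ratio of location $\theta$ against pure noise is
$$\Lambda_\theta=\exp(qX_\theta-Q/2),$$
where under $E$ the process $X$ is centered, stationary and Gaussian with covariance $\rho$. Thus $E_\theta[\,\cdot\,]=E[\Lambda_\theta\,\cdot\,]$. Define
$$Y=\int_{-3}^3\Lambda_u\,du,\quad f(t)=E_0e^{-tY},\quad F(t)=\int_0^tf,\quad V=\frac12E_0\Big[\frac1Y\int_{-3}^3u^2\Lambda_u\,du\Big].\tag{2.1}$$
None of these depends on $L$.

The minimax problem will require nonuniform priors. Let $\mathcal G_A$ be the set of probability densities $g$ on $[0,1]$ for which $\log g$ is Lipschitz with constant $A$. Let $B_g(L)$ be the Bayes risk when $\theta/L$ has density $g$. Put $\Psi(t)=L\int_0^1F(tg(x))\,dx$ and
$$k(x,y)=Lg(x)g(y)\int_0^\infty f(tg(x))f(tg(y))e^{-\Psi(t)}\,dt,\tag{2.2}$$
$$G_g=\frac12\int_0^1\!\!\int_0^1(x-y)^2k(x,y)\,dx\,dy.$$

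**Theorem 2.1:** For each $A\ge0$ there are constants $C$ and $L_0$, depending only on $A$, such that for every signal supported in $[0,1]$, every $Q>0$, every $g\in\mathcal G_A$ and every $L\ge L_0$,
$$\Big(1-\frac CL\Big)(L^2G_g+V)\le B_g(L)\le\Big(1+\frac CL\Big)(L^2G_g+V).$$
In particular, with an absolute implied constant,
$$B(L)=\big(1+O(L^{-1})\big)\Big\{\frac{L^3}{12}\int_0^\infty f(t)^2e^{-LF(t)}\,dt+V\Big\}.\tag{2.3}$$

The error is relative, so (2.3) stays accurate however small the risk is. We have not evaluated $C$ and $L_0$. For numerical work at a given small $L$, the bounds of [3] and [5] are still needed.

## III. The Risks Across the Threshold

Fix the shape of the signal, and assume that for some $c_0>0$ and $0<\alpha\le2$,
$$1-\rho(u)\sim c_0|u|^\alpha\qquad(u\to0).\tag{3.1}$$
The rectangular signal has $\alpha=c_0=1$. A signal that is absolutely continuous on the line, with square integrable derivative, has $\alpha=2$.

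Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Set
$$\delta=(c_0Q)^{-1/\alpha},\qquad N=L/\delta,\qquad \gamma=\min\Big\{1,\max\Big\{\frac12,\sqrt{\frac{2\log N}{Q}}\Big\}\Big\},$$
$$\Pi=\Pi(N)=\int\phi(x-q)\big(1-e^{-N\Phi(-x)}\big)\,dx.\tag{3.2}$$
Here $\Pi$ is the error probability for a signal that competes with a Poisson number, of mean $N$, of orthogonal signals.

Let $U$ be the continuous centered Gaussian process on the line with $U(0)=0$ and $E(U(u)-U(v))^2=2|u-v|^\alpha$. For $z>0$ put
$$J_z=\int e^{U(v)-z|v|^\alpha}dv,\qquad v_\alpha=E\Big(J_1^{-1}\int v\,e^{U(v)-|v|^\alpha}dv\Big)^2,$$
and for $0<z\le1$ put $h(z)=EJ_z^{z-1}$. On $\frac12\le z\le1$ define
$$\chi(z)=(1-z)\,[\Gamma(1-z)h(z)]^{1/z}\quad(z<1),\qquad\chi(1)=1,$$
$$m_z(g)=\frac12\Big(\int g^z\Big)^{1/z-2}\iint(x-y)^2g(x)^zg(y)^z\,dx\,dy,\qquad m(z)=\sup_gm_z(g).$$
The supremum is over all probability densities on $[0,1]$.

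**Proposition 3.1:** The functions $\chi$ and $m$ are positive and continuous on $[\frac12,1]$, and
$$m(1)=\frac14,\qquad m(\tfrac12)=\frac1{24}\Big(1+\frac3{\sqrt5}\Big).$$
If $\alpha=1$, then $h(z)=z/\Gamma(z)$ and $v_1=4\zeta(3)$. If $\alpha=2$, then $h(z)=\sqrt z\,(z/\pi)^{(1-z)/2}$ and $v_2=\frac12$.

**Theorem 3.2:** Under (3.1), as $L\to\infty$, uniformly in $Q\ge1$,
$$B(L)\sim\frac1{12}\,\chi(\gamma)L^2\,\Pi+v_\alpha\delta^2,\tag{3.3}$$
$$M(L)\sim m(\gamma)\,\chi(\gamma)L^2\,\Pi+v_\alpha\delta^2.\tag{3.4}$$

## IV. Second-Order Terms for Fixed Q

Condition (3.1) is not needed in this section. Put
$$\kappa=\int_{-1}^1\big(e^{Q\rho(u)}-1\big)\,du.$$

**Theorem 4.1:** For every fixed signal supported in $[0,1]$ and every fixed $Q>0$, as $L\to\infty$,
$$B(L)=\frac{L^2}{12}\Big[1-\frac\kappa L+O(L^{-2})\Big],\tag{4.1}$$
$$M(L)=\frac{L^2}4-\frac{\sqrt{2\kappa}}3L^{3/2}+O(L).\tag{4.2}$$
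Moreover, $0<\kappa<e^Q-1$.

The conjectured sharpness of (1.2) therefore fails for every signal. For the rectangular signal, $\kappa=2(e^Q-1-Q)/Q$. The proof exhibits a prior and an estimator that attain (4.2). The prior consists of two triangles of width $\sqrt{\kappa L/2}$, one at each end of $[0,L]$.

## V. Numerical Examples

Table I is computed from Proposition 3.1.

TABLE I. VALUES OF $\chi(\gamma)$

| $\gamma$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\alpha=1$ | 0.125 | 0.332 | 0.594 | 0.841 | 1.010 | 1 |
| $\alpha=2$ | 0.313 | 0.568 | 0.807 | 0.985 | 1.075 | 1 |

In the principal ranges of $Q$, the integral $\Pi$ can be eliminated. Define $b_0$ by $N\Phi(-b_0)=1$.

**Corollary 5.1:** Let the signal be rectangular, so that $N=LQ$, and let $L\to\infty$.

(i) If $\sqrt Q-\sqrt{2\log L}\to x\in\mathbb R$, then
$$B(L)\sim\frac{L^2}{12}\Phi(-x),\qquad M(L)\sim3B(L).$$

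(ii) If $Q/\log L\to\lambda\in(2,8)$ and $z=\sqrt{2/\lambda}$, then
$$B(L)\sim\frac{L^2}{12}(1-z)\Big[\frac{z\Gamma(1-z)}{\Gamma(z)}\Big]^{1/z}\Gamma\Big(2-\frac1z\Big)\Phi(b_0-q),\qquad M(L)\sim12m(z)B(L).$$

(iii) If $\liminf Q/\log L>8$, then
$$B(L)\sim\frac{L^3\sqrt Q\,e^{-Q/4}}{96\sqrt\pi}+\frac{4\zeta(3)}{Q^2}.\tag{5.1}$$
The same formula gives $M(L)$ if its first term is multiplied by $(1+3/\sqrt5)/2=1.1708\ldots$.

The two terms in (5.1) balance at $Q=12\log L+10\log\log L+O(1)$.

The upper bound for the mle in [10, Proposition 1] has the same form as (5.1). Its anomalous coefficient, as printed in the arXiv version, is smaller than ours by a factor $\sqrt2$, and so conflicts with (5.1). The anomaly probability derived in Appendix B of that paper, asymptotically $\sqrt Qe^{-Q/4}/(4\sqrt\pi)$ per unit length, is consistent with (5.1).

## VI. Proofs

Since $\rho$ vanishes outside $(-1,1)$, the restrictions of $\Lambda$ to sets at mutual distance at least 1 are independent under $E$. We use this throughout.

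**Proof of Theorem 2.1:** In this proof $c$ and $C$ are positive constants depending only on $A$, and $L\ge100$. Note that $e^{-A}\le g\le e^A$. On $[0,L]$ put
$$w(\theta)=g(\theta/L),\qquad \mu(d\theta)=w(\theta)\Lambda_\theta\,d\theta,\qquad Z=\mu[0,L].$$
The posterior is $\mu/Z$, and the marginal likelihood ratio is $Z/L$. Averaging the posterior variance gives
$$B_g(L)=\frac1{2L}\iint(\theta-\xi)^2K(\theta,\xi)\,d\theta\,d\xi,\tag{6.1}$$
where
$$K(\theta,\xi)=w(\theta)w(\xi)E\frac{\Lambda_\theta\Lambda_\xi}Z=w(\theta)w(\xi)\int_0^\infty E[\Lambda_\theta\Lambda_\xi e^{-tZ}]\,dt.$$
Formula (6.1) is also the starting point of [3], following Le Cam [9]. Steps 2 and 3 below adapt the differential equation method of Stein and Tikhomirov [15] to Laplace transforms.

Let $S_j=\int_j^{j+1}\Lambda$, $a=e^{-A}/2$, and $p(t)=1-Ee^{-atS_0}$.

*Step 1: $F$ and $p$ are comparable.* The function $\varphi_t(y)=(1-e^{-ty})/y$ decreases in $y$. With $Y_\theta=\int_{\theta-3}^{\theta+3}\Lambda$, stationarity gives $F(t)=E\int_0^1\Lambda_\theta\varphi_t(Y_\theta)\,d\theta$. Hence
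$$E[S_0\varphi_t(S_{-3}+\dots+S_3)]\le F(t)\le E(1-e^{-tS_0})\le\min\{1,p(t)/a\}.$$
Call $j$ a peak if $S_j\ge S_i$ whenever $|i-j|\le3$. The left side is at least $\frac17E[(1-e^{-tS_0});\ 0\text{ is a peak}]$.

The maxima of $S_j$ over $2\le|j|\le4$ and over $6\le|j|\le8$ are independent, identically distributed, and independent of $S_0$. With probability at least $\frac12$ the first is at least the second. In that event the maximum over $|j|\le8$ is attained at some $|j|\le5$, and this $j$ is a peak with $S_j\ge S_0$. Summing over these 11 indices and using stationarity, we get $F(t)\ge E(1-e^{-tS_0})/154$. Since $F$ is concave and $F(0)=0$, it follows that
$$p/154\le F\le\min\{1,Cp\},\qquad cLp\le\Psi\le CLp.\tag{6.2}$$

*Step 2: Decoupling.* Cover $[0,L]$ by the intervals $[j,j+1]$ that it contains, together with $[L-1,L]$. Let $\Delta_\theta$ be the first of these that contains $\theta$, and put
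$$d_\theta(t)=E\Big[\Lambda_\theta\exp\Big(-at\int_{\Delta_\theta}\Lambda\Big)\Big].$$
Since $p'=aE[S_0e^{-atS_0}]$, we have, for every unit interval $\Delta\subset[0,L]$,
$$f(tw(\theta))\le d_\theta(t),\qquad\int_\Delta d_\theta(t)\,d\theta\le Cp'(t).\tag{6.3}$$

Consider either one point $\theta_1$, or two points $\theta_1,\theta_2$ at distance at least 3. Call the configuration *regular* if the points lie in $[4,L-4]$ and, when there are two, are at least 10 apart. Let $\psi(t)=Ee^{-tZ}$. We claim that
$$\Big|E\Big[e^{-tZ}\prod_i\Lambda_{\theta_i}\Big]-\psi(t)\prod_if(tw(\theta_i))\Big|\le C\varepsilon\,e^{-Lp(t)/4}\prod_id_{\theta_i}(t),\tag{6.4}$$
with $\varepsilon=1/L$ for regular configurations and $\varepsilon=1$ for the others.

At least $L/3$ of the intervals $[2j,2j+1]\subset[0,L]$ lie at distance at least 5 from the points. Call them the remote intervals. Retain in $Z$ only these intervals and the $\Delta_{\theta_i}$. By independence and (6.3), both terms on the left of (6.4) are at most $e^{-Lp/3}\prod d_{\theta_i}$. This proves the case $\varepsilon=1$.

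For a regular configuration, write $Z=\sum Z_i+Z'+Z''$. Here $Z_i=\mu[\theta_i-3,\theta_i+3]$, $Z'$ is the mass of the unit intervals adjoining these windows, and $Z''$ is the remaining mass. Deleting $Z'$ changes the first term of (6.4) by
$$E\Big[(1-e^{-tZ'})e^{-tZ''}\prod_i\Lambda_{\theta_i}e^{-tZ_i}\Big]\le Cp\,e^{-Lp/3}\prod_id_{\theta_i}.$$
For this inequality, reduce $Z_i$ to $a\int_{\Delta_{\theta_i}}\Lambda$ and $Z''$ to the mass of the remote intervals. The factors are then independent, and $E(1-e^{-tZ'})\le Cp$.

After the deletion, the expectation factors as $Ee^{-tZ''}\prod E[\Lambda_{\theta_i}e^{-tZ_i}]$. The same argument gives
$$0\le Ee^{-tZ''}-\psi\le Cpe^{-Lp/3},\qquad Ee^{-tZ''}\le e^{-Lp/3}.$$
Finally, $Z_i$ and $w(\theta_i)Y_{\theta_i}$ are both at least $2aY_{\theta_i}$, and they differ by at most $CY_{\theta_i}/L$. Therefore
$$\big|E[\Lambda_{\theta_i}e^{-tZ_i}]-f(tw(\theta_i))\big|\le\frac CLE[\Lambda_{\theta_i}tY_{\theta_i}e^{-2atY_{\theta_i}}]\le\frac CLd_{\theta_i}.$$
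Since $pe^{-Lp/3}\le CL^{-1}e^{-Lp/4}$, claim (6.4) follows.

*Step 3: The transform $\psi$.* Multiply the one-point case of (6.4) by $w(\theta_1)$ and integrate. By (6.3),
$$|\psi'+\Psi'\psi|\le Cp'e^{-Lp/4}.$$
As $\psi(0)=1$,
$$|\psi(t)-e^{-\Psi(t)}|\le C\int_0^te^{-(\Psi(t)-\Psi(v))}p'(v)e^{-Lp(v)/4}\,dv.$$
By (6.2) we can choose $c_1\in(0,1]$, depending only on $A$, with $c_1\Psi\le Lp/8$. The first exponential is then at most $e^{-c_1\Psi(t)}e^{Lp(v)/8}$. This gives $|\psi-e^{-\Psi}|\le CL^{-1}e^{-cLp}$. So (6.4) remains true with $e^{-\Psi}$ in place of $\psi$ and $e^{-cLp}$ in place of $e^{-Lp/4}$. Fix such a $c$, small enough that also $\Psi\ge cLp$.

*Step 4: The errors are small relative to $G_g$.* Put $H=\int_0^\infty p'^2e^{-cLp}\,dt$. We show that
$$LH\le CG_g.\tag{6.5}$$
We use a standard majorization inequality. If $u\le v$ are smooth, bounded, increasing, concave functions on $[0,\infty)$ that vanish at 0, then
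$$\int(v'^2-u'^2)=-\int(v-u)(u+v)''\ge0.$$
By (6.2), this applies to $u=1-e^{-cLp/2}$ and $v=C(1-e^{-LF/2})$. It gives $H\le C\int f^2e^{-LF}$. On the other hand, $f$ decreases and $F$ increases, so (2.2) gives $k\ge e^{-3A}L\int f^2e^{-LF}$. This proves (6.5).

*Step 5: Distant pairs.* Write $\bar K(\theta,\xi)=k(\theta/L,\xi/L)/L$. Integrate the two-point estimate over $t$ and use (6.3). On any unit square in $[0,L]^2$ we obtain
$$\iint\bar K\le CH,\qquad\iint_{|\theta-\xi|>3}K\le CH,\qquad\iint_{\rm regular}|K-\bar K|\le CH/L.\tag{6.6}$$
All pairs that are not regular are covered by $O(L)$ unit squares. Hence the part of (6.1) with $|\theta-\xi|>3$ equals
$$L^2G_g+O(L^2H)=L^2G_g\big(1+O(1/L)\big).$$

*Step 6: Close pairs.* For $3\le\theta\le L-3$, let $Z_\theta=\mu[\theta-3,\theta+3]$ and
$$T_\theta=\frac1{2Z_\theta}\int_{|\xi-\theta|\le3}(\xi-\theta)^2\mu(d\xi)\le\frac92.$$
The close pairs with such $\theta$ contribute $L^{-1}\int_3^{L-3}w(\theta)E[\Lambda_\theta T_\theta Z_\theta/Z]\,d\theta$ to (6.1). By (6.6), replacing $Z_\theta/Z$ by 1 changes this by at most
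$$\frac9{2L}\iint_{|\theta-\xi|>3}K\le CLH\le CG_g.$$
On each window $w$ varies by a factor $1+O(1/L)$, so $E[\Lambda_\theta T_\theta]=V(1+O(1/L))$. The contribution is therefore $V(1+O(1/L))+O(G_g)$.

The remaining close pairs lie in $[0,6]^2$ or $[L-6,L]^2$. Reduce $Z$ to the mass of the corresponding interval of length 6. By (6.1), these pairs contribute at most $CB(6)/L$. Also $B(6)\le CB_g(L)$, because the prior dominates $6e^{-A}/L$ times a sum of $[L/6]$ uniform distributions on intervals of length 6.

Altogether,
$$|B_g(L)-L^2G_g-V|\le\frac CL\big(L^2G_g+V+B_g(L)\big).$$
For large $L$ this is the assertion. The choice $g=1$ gives (2.3). □

The results of Section III rest on three lemmas. They assume (3.1), and constants may now depend on $\rho$. The first lemma uses the conditioning device of Pickands [13].

Under $E_0$, the variable $X_0$ is $N(q,1)$ and is independent of the centered process $U_Q(v)=q(X_{\delta v}-\rho(\delta v)X_0)$. We have
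$$Y=\delta e^{qX_0-Q/2}J^Q(X_0/q),\qquad J^Q(z)=\int_{|v|\le3/\delta}e^{U_Q(v)-zQ(1-\rho(\delta v))}\,dv.\tag{6.7}$$

**Lemma 6.1:** If $Q\to\infty$ and $z'\to z>0$, then $J^Q(z')\to J_z$ in law. For large $Q$, $\sup_{z\le2}EJ^Q(z)^{-2}\le C$, and also $EJ_1^{-2}<\infty$. Finally, $0<v_\alpha<\infty$ and $V\sim v_\alpha\delta^2$.

*Proof:* The function $\rho$ is continuous and is less than 1 away from 0. So $1-\rho(u)\asymp|u|^\alpha$ on $[-3,3]$. The variance of $U_Q(u)-U_Q(v)$ is
$$2Q\big(1-\rho(\delta(u-v))\big)-Q\big(\rho(\delta u)-\rho(\delta v)\big)^2.$$
This is at most $C|u-v|^\alpha$ and tends to $2|u-v|^\alpha$. Hence $U_Q\to U$ in law, in the topology of uniform convergence on compact sets.

Dudley's entropy bound [1, Theorem 1.3.3] gives $E\sup_{|v|\le R}|U_Q(v)|\le CR^{\alpha/2}$. Summing over dyadic $R$ shows that
$$\Xi=\sup_v|U_Q(v)|(1+|v|)^{-3\alpha/4}$$
has bounded mean. By the Borell–TIS inequality [1, Theorem 2.1.1], $\Xi$ has a Gaussian tail, uniformly in $Q$. The same holds with $U$ in place of $U_Q$.

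For $z>0$ the integrand in (6.7) is at most $\exp\{\Xi(1+|v|)^{3\alpha/4}-cz|v|^\alpha\}$. This gives the convergence in law, jointly with that of the integral weighted by $v^2$. Restricting to $|v|\le1$ gives $J^Q(z)\ge ce^{-C\Xi}$ for $z\le2$, and likewise for $J_1$. The negative moment bounds follow.

For $\frac12\le z\le2$, split the weighted integral at $|v|=C(1+\Xi)^{4/\alpha}$, with $C$ large. The two bounds just given show that its ratio to $J^Q(z)$ is at most $C'(1+\Xi)^{8/\alpha}$, which is uniformly integrable. Now $X_0/q\to1$ in probability, and the event $|X_0/q-1|>\frac12$ contributes only $O(e^{-Q/8})$ to $V$. Therefore
$$V/\delta^2\to\frac12E\int v^2\nu(v)\,dv\in(0,\infty),\qquad\text{where }\nu(v)=e^{U(v)-|v|^\alpha}/J_1.$$

That this limit equals $v_\alpha$ is a known identity (see [19]), and the argument is short. Let $\bar v$ be the mean of $\nu$. By the Cameron–Martin formula, tilting by $e^{U(u)-|u|^\alpha}=\nu(u)/\nu(0)$ changes the law of $\nu$ into that of $\nu(\cdot-u)$. So
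$$E[(u-\bar v)^2\nu(u)]=E[\bar v^2\nu(-u)].$$
Integrating in $u$ shows that the expected variance of $\nu$ is $E\bar v^2$. Hence $E\int v^2\nu=2E\bar v^2=2v_\alpha$. □

Put $t(b)=\delta^{-1}e^{Q/2-qb}$, so that
$$Lt(b)\phi(b-q)=N\phi(b).\tag{6.8}$$

**Lemma 6.2:** Let $Q\to\infty$ and $b/q\to z\in(0,1]$, and write $t=t(b)$. Then
$$f(t)\sim\Gamma(2-z)h(z)\Phi(b-q),\qquad F(t)\sim tf(t)/z.\tag{6.9}$$
Uniformly for $\lambda$ in compact subsets of $(0,\infty)$,
$$f(\lambda t)/f(t)\to\lambda^{z-1},\qquad F(\lambda t)/F(t)\to\lambda^z.\tag{6.10}$$
For each $\epsilon>0$ there is a $C$ such that, eventually,
$$f(t(b'))\le C\Phi(b'-q)\quad(b'\ge\epsilon q),\qquad f(\lambda t)\le C\lambda^{z-1-\epsilon}f(t)\quad(0<\lambda\le1).\tag{6.11}$$

*Proof:* Let $\eta(b)=\phi(b-q)/(q\Phi(b-q))$. By Mills' ratio, $\eta(b)\to1-z$. For bounded $y$, therefore,
$$\Phi(b-q+y/q)/\Phi(b-q)\sim e^{(1-z)y}.\tag{6.12}$$
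By log-concavity of $\Phi$, the left side is at most $e^{\eta(b)y}$ for all $y$.

Writing $X_0=b+y/q$ in (6.7) gives
$$f(t)=\frac{\phi(b-q)}q\int e^{(1-b/q)y-y^2/2Q}\,E\exp\{-e^yJ^Q(b/q+y/Q)\}\,dy.$$
The event $X_0>2q$ contributes at most $\Phi(-q)=o(\Phi(b-q))$. On the rest of the range $y>0$, the integrand is at most $Ce^{-y}$, by the negative moment bound.

If $z<1$, the integrand is eventually at most $e^{(1-z)y/2}$ for $y<0$. By dominated convergence, the integral tends to
$$\int e^{(1-z)y}Ee^{-e^yJ_z}\,dy=\Gamma(1-z)h(z).$$

If $z=1$, the range $y>0$ contributes $o(\Phi(b-q))$, because $\eta(b)\to0$. Conditionally on $X_0<b$, we have $X_0/q\to1$ and, by (6.12), $y\to-\infty$ in probability. So $tY\to0$ in conditional probability, and the range $y<0$ contributes $(1+o(1))\Phi(b-q)$.

This proves the first relation in (6.9) along every such sequence. Compactness then gives the first bound in (6.11) for $b'\le q$, and that bound is trivial for $b'>q$. Since $e^{-y}t=t(b+y/q)$, (6.12) and the bound following it give the statements about $f(\lambda t)$. Finally, apply dominated convergence to $F(t)=t\int_0^1f(\lambda t)\,d\lambda$, with $\epsilon<z$. This gives the second relation in (6.9), and hence the second in (6.10). □

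**Lemma 6.3:** Let $L\to\infty$, $Q\to\infty$ and $\gamma\to z$. Then $G_g\sim\chi(z)m_z(g)\Pi$, uniformly in $g\in\mathcal G_A$.

*Proof:* It is enough to show that, uniformly in $g$, $x$ and $y$,
$$k(x,y)\sim\chi(z)\,\Pi\,g(x)^zg(y)^z\Big(\int g^z\Big)^{1/z-2}.\tag{6.13}$$
The integrand in (2.2), including its prefactor, is at most $CLf(e^{-A}t)^2e^{-LF(e^{-A}t)}$. A bounded rescaling of $t(b)$ moves $b$ by only $O(1/q)$. So in estimating tails we may work with $Lf^2e^{-LF}$. Note that
$$L\int_t^\infty f^2e^{-LF}\le f(t)e^{-LF(t)}.\tag{6.14}$$
Put $n=\sqrt{2\log N}$.

*Case 1: $z<1$.* Let
$$\omega_\lambda(b)=N\phi(b)\Phi(b-q)e^{-\lambda N\Phi(-b)}.$$
Integration by parts in (3.2) gives $\int\omega_\lambda=\Pi(\lambda N)/\lambda$ for $\lambda>0$. Since $\Pi$ is increasing and concave and $\Pi(0)=0$, the ratio $\Pi(\lambda N)/\Pi(N)$ lies between 1 and $\lambda$.

We first show that, for small fixed $\epsilon>0$, the range $|b/q-z|>\epsilon$ contributes $o(\Pi)$ both to $\int\omega_\lambda\,db$ and to $L\int f^2e^{-LF}dt$, where $t=t(b)$.

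The convex function $I(u)=u-\frac12+(1-u)_+^2$ has its unique minimum at $u=\frac12$, where it equals $\frac14$. Integrating $\omega_1$ over the unit interval that starts at $\max\{n,q/2\}$ gives
$$\Pi\ge Ne^{-QI(z)-o(Q)}.$$
For $b\ge q/8$, both integrands, taken with respect to $db$, are at most $CqNe^{-QI(b/q)}$. This follows from (6.11) and $\Phi(b-q)\le e^{-(q-b)_+^2/2}$. It disposes of the range $b/q>z+\epsilon$.

If $z=\frac12$, the same bound disposes of $\frac18\le b/q<z-\epsilon$. The range $b<q/8$ contributes at most $CN\Phi(-7q/8)=o(\Pi)$ to either integral, by (6.11) and (6.14).

If $z>\frac12$, then $n/q\to z$. At $b=(z-\epsilon)q$, both $N\Phi(-b)$ and, by (6.8) and (6.9), $LF(t(b))$ exceed $e^{cQ}$. The contributions from smaller $b$ are at most $\lambda^{-1}e^{-\lambda N\Phi(-b)}$ and $e^{-LF(t(b))}$ respectively. Both are $o(\Pi)$.

We may therefore confine the integrals to $|b/q-z|\le\epsilon$, with $\epsilon\to0$ sufficiently slowly. Put $D=\Gamma(1-z)h(z)$. Uniformly on this range, (6.8) and (6.9) give
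$$f(t(b))\sim(1-z)D\Phi(b-q),\quad Lq\,t(b)f(t(b))\sim DN\phi(b),\quad LF(t(b))\sim DN\Phi(-b).$$
Substitute $t=\lambda_0t(b)$ in (2.2), where $\lambda_0=(D\int g^z)^{-1/z}$. By (6.10), $\Psi(t)\sim N\Phi(-b)$. The integrand, including its prefactor, becomes
$$(1+o(1))\,g(x)^zg(y)^z\,\lambda_0^{2z-1}(1-z)D^2\,\omega_{1+o(1)}(b)\,db.$$
Bound the last factor above and below by $\omega_\lambda$ with fixed $\lambda$ on either side of 1. Integrate, and then let $\lambda\to1$. This gives (6.13).

*Case 2: $z=1$.* By (6.2), for large $L$ there is a $t_*$ with $LF(t_*)=1$. We claim that, locally uniformly in $\lambda>0$,
$$f(\lambda t_*)\sim\Pi,\qquad Lt_*\Pi\to1,\qquad LF(\lambda t_*)\to\lambda,\tag{6.15}$$
and that $f(\lambda t_*)\le C\lambda^{-1/4}\Pi$ for $\lambda\le1$.

Granting the claim, substitute $t=\lambda t_*$ in (2.2). The last bound controls small $\lambda$, and (6.14) controls large $\lambda$. We obtain $k\sim g(x)g(y)\Pi\int_0^\infty e^{-\lambda}d\lambda$, which is (6.13).

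To prove the claim we may pass to a subsequence along which $n-q$ either tends to infinity or is bounded above.

Suppose $n-q\to\infty$. Then
$$\Pi\ge\Phi(n-1-q)\big(1-e^{-N\Phi(1-n)}\big)\to1.$$
Also $\lambda/L=t(b)$ with $b=(q^2+n^2)/2q-(\log\lambda)/q\ge n-o(1)$. By (6.9) and monotonicity, $f(\lambda/L)\to1$. Hence $Lt_*\to1$, and the claim follows because $f\le1$.

Suppose $n-q$ is bounded above. Recall that $N\Phi(-b_0)=1$. Since $b_0\le n$ and $b_0\sim n$, we have $b_0/q\to1$. So $\eta_0=\eta(b_0)$ tends to 0, while $q\eta_0\ge c$. Let $b=b_0+y/q$ with $|y|\le\eta_0^{-1/2}$. On this range $\eta(b)\le2\eta_0$ eventually, because $\phi/\Phi$ is Lipschitz. Hence $\Phi(b-q)\sim\Phi(b_0-q)$. By (6.8) and (6.9), uniformly on the range,
$$f(t(b))\sim\Phi(b_0-q),\qquad LF(t(b))\sim e^{-y}/\eta_0.$$
Thus $t_*$ corresponds to $y=\log(1/\eta_0)+o(1)$, which lies in the range.

By Lemma 6.2, it remains only to check that $\Pi\sim\Phi(b_0-q)$. For the lower bound, use $\Pi\ge\Phi(b-q)(1-e^{-N\Phi(-b)})$ at $y=-\eta_0^{-1/2}$, where $N\Phi(-b)\to\infty$. For the upper bound, $N\Phi(-x)\le e^{-b_0(x-b_0)}$ when $x\ge b_0$. So
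$$\Pi\le\Phi(b_0-q)+\frac{\phi(b_0-q)}{2b_0-q}=(1+O(\eta_0))\,\Phi(b_0-q).\qquad\square$$

**Proof of Proposition 3.1:** For $z\le1$ we have $J_z^{z-1}\le1+J_1^{-1}$. So $h$ is continuous by dominated convergence, and $h(1)=1$. The formula
$$\chi(z)=(1-z)^{1-1/z}[\Gamma(2-z)h(z)]^{1/z}$$
shows that $\chi$ is positive and continuous, including at 1.

Write $m_z(g)=a_1^{1/z-2}a_2$, where $a_1=\int g^z\le1$ and $0\le a_2\le a_1^2/4$. On this region the expression is uniformly continuous in $(z,a_1,a_2)$ and is at most $\frac14$. For $z$ in a compact subset of $[\frac12,1)$ we have $|\partial g^z/\partial z|\le C(1+g)$. So $a_1$ and $a_2$ are Lipschitz in $z$, uniformly in $g$, and $m$ is continuous on $[\frac12,1)$.

Since $m_1(g)$ is the variance of $g$, $m(1)=\frac14$. As a supremum of continuous functions, $m$ is lower semicontinuous. Together with $m\le\frac14$, this gives continuity at 1. The uniform density shows that $m\ge\frac1{12}$.

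At $z=\frac12$, $m_z(g)$ is the quadratic form with kernel $(x-y)^2/2$, evaluated at the unit vector $\sqrt g$. Center the interval at 0. On odd functions the form is nonpositive. On even functions its nonzero eigenvalues are $\frac12(\frac1{12}\pm\frac1{\sqrt{80}})$. The larger one has the positive eigenfunction $x^2+1/\sqrt{80}$, so it equals $m(\frac12)$.

Let $\alpha=1$. Dufresne's identity [7] states that $\int_0^\infty e^{\sqrt2\beta(v)-zv}dv$ is distributed as the reciprocal of a gamma variable of shape $z$. The two halves of $J_z$ are independent. Hence $1/J_z$ has the law of $SR(1-R)$, where $S$ is gamma of shape $2z$ and $R$ is an independent beta$(z,z)$ variable. Therefore
$$h(z)=\frac{\Gamma(1+z)}{\Gamma(2z)}\cdot\frac{\Gamma(2z)}{\Gamma(z)^2}=\frac z{\Gamma(z)}.$$
Rubin and Song [14] showed that, for two-sided Brownian motion $\beta$, the mean of the density proportional to $e^{\beta(v)-|v|/2}$ has second moment $16\zeta(3)$. Rescaling $v$ by 2 gives $v_1=4\zeta(3)$.

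For $\alpha=2$, $U(v)=\sqrt2\xi v$ with $\xi$ standard normal. Then $J_z=\sqrt{\pi/z}\,e^{\xi^2/2z}$ and $\bar v=\xi/\sqrt2$, which give the stated values. □

**Proof of Theorem 3.2:** It suffices to consider sequences with $L\to\infty$ along which $\gamma\to z$, and $Q$ either is bounded or tends to infinity.

Suppose $Q$ is bounded. Then $\gamma=1$ eventually, $\Pi\to1$, and $\delta$ is bounded. Both risks decrease in $Q$, since noise can be added to the data, and they never exceed $L^2/12$ and $L^2/4$ respectively. The result follows from Theorem 4.1, which is proved independently below.

Suppose $Q\to\infty$. Theorem 2.1 and Lemmas 6.1 and 6.3 give, uniformly on each $\mathcal G_A$,
$$B_g(L)\sim m_z(g)\chi(z)L^2\Pi+v_\alpha\delta^2.\tag{6.16}$$
With $g=1$ and the continuity of $\chi$, this is (3.3).

The union of the classes $\mathcal G_A$ is $L^1$-dense among probability densities. Also $m_z$ is $L^1$-continuous, because $\int|g^z-\tilde g^z|\le(\int|g-\tilde g|)^z$. So $M(L)\ge B_g(L)$ and the continuity of $m$ give the lower bound in (3.4).

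For the upper bound, put $\mathcal B(P)=\inf_{\tilde\theta}\int R(\theta,\tilde\theta)P(d\theta)$ for finite measures $P$ of compact support. This functional is increasing, homogeneous, concave and translation invariant. The model is dominated, and estimators may be restricted to $[0,L]$, where the loss is bounded, continuous and convex. The minimax theorem [9, Ch. 2] therefore gives $M(L)=\sup\mathcal B(P)$, the supremum being over priors on $[0,L]$.

Fix $\epsilon>0$ and put $L'=(1+2\epsilon)L$. Convolve $P$ with the symmetric triangular density on $[0,2\epsilon L]$, and then add $\epsilon$ times the uniform distribution on $[0,L']$. Neither operation decreases $\mathcal B$. After normalization and rescaling to $[0,1]$, the resulting density belongs to a class $\mathcal G_A$, with $A$ depending only on $\epsilon$. Hence
$$M(L)\le(1+\epsilon)\sup_{g\in\mathcal G_A}B_g(L').$$
Replacing $L$ by $L'$ leaves $z$ unchanged and multiplies $L^2\Pi$ by at most $(1+2\epsilon)^3$. Apply (6.16) and let $\epsilon\to0$. □

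**Proof of Theorem 4.1:** Constants may now depend on the signal and on $Q$. We estimate $x(\theta)=2\theta/L-1$, and multiply the risks by $L^2/4$ at the end.

Write $T_u=\int u(\theta)(\Lambda_\theta-1)\,d\theta$. Suppose that $\int|u|=O(1)$, and that the supremum and the total variation of $u$ on the line are $O(\epsilon)$. The covariance of $\Lambda$ is $e^{Q\rho}-1$, so
$$ET_u^2=\kappa\int u^2+O(\epsilon^2).\tag{6.17}$$
For three or four points, $E\prod(\Lambda_{\theta_i}-1)$ is bounded, and it vanishes if one point is at distance at least 1 from all the others. Hence a product of three or four variables of the type $T_u$ has mean $O(\epsilon^2)$.

Let $w$ be a prior density on $[0,L]$, symmetric about $L/2$, whose supremum and total variation are $O(\epsilon)$. Put $Z=1+T_w$ and $T=T_{xw}=\int xw\Lambda$. The Bayes risk for $x$ is $\int x^2w-E[T^2/Z]$, and
$$\frac{T^2}Z=T^2-T^2(Z-1)+\frac{T^2(Z-1)^2}Z.$$
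Since $|T|\le Z$, the last term is at most $2T^2(Z-1)^2+2(Z-1)^4$, as one sees by treating $Z\ge\frac12$ and $Z<\frac12$ separately. So the Bayes risk for $x$ is
$$\int x^2w-\kappa\int x^2w^2+O(\epsilon^2).\tag{6.18}$$
The choice $w=1/L$, $\epsilon=1/L$ proves (4.1).

Next, $\kappa>Q\int\rho=Q(\int s)^2/\int s^2\ge0$. Also $e^{Q\rho}-1\le(e^Q-1)|\rho|$, with strict inequality on the set of positive measure where $0<\rho<1$. Since $\int|\rho|\le(\int|s|)^2/\int s^2\le1$, we get $\kappa<e^Q-1$.

Let $\ell=\sqrt{\kappa L/2}$, and let $d(\theta)$ be the distance from $\theta$ to $\{0,L\}$. On $[0,L]$ take $w=(\ell-d)_+/\ell^2$, with $\epsilon=L^{-1/2}$. For $d\le\ell$ we have $x^2=1-4d/L+O(1/L)$. Moreover,
$$\int d(\theta)w(\theta)\,d\theta=\frac\ell3,\qquad\kappa\int w^2=\frac{2\kappa}{3\ell}=\frac{4\ell}{3L}.$$
So (6.18) equals $1-8\ell/(3L)+O(1/L)$. This is a lower bound for the minimax risk.

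For the upper bound, estimate $x$ by $T_u$, where
$$u(\theta)=\operatorname{sgn}(\theta-L/2)\,\frac{(\ell-d(\theta))_+}{\ell^2}\quad\text{on }[-1,L+1],$$
and $u=0$ elsewhere. On that interval $u$ is Lipschitz with constant $\ell^{-2}=O(1/L)$. Uniformly in $0\le\theta\le L$,
$$E_\theta T_u=\int u(\xi)\big(e^{Q\rho(\xi-\theta)}-1\big)\,d\xi=\kappa u(\theta)+O(1/L),$$
$$E_\theta T_u^2-ET_u^2=E[(\Lambda_\theta-1)T_u^2]=O(\sup u^2)=O(1/L).$$
By (6.17), the risk at $\theta$ is therefore
$$x^2-2\kappa|xu|+\frac{4\ell}{3L}+O(1/L).$$
If $d\le\ell$, then $2\kappa|u|=4(\ell-d)/L$, so $x^2-2\kappa|xu|=1-4\ell/L+O(1/L)$. If $d>\ell$, then $u=0$ and $x^2\le1-4\ell/L+O(1/L)$. The maximal risk is thus at most $1-8\ell/(3L)+O(1/L)$. Multiplying by $L^2/4$ gives (4.2). □

**Proof of Corollary 5.1:** By Proposition 3.1 and Theorem 3.2, it remains to evaluate $\Pi$.

In (i), $\gamma\to1$ and $b_0-\sqrt{2\log L}\to0$. Case 2 of Lemma 6.3 gives $\Pi\to\Phi(-x)$.

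In (ii), $\gamma\to z\in(\frac12,1)$. Substitute $y=N\Phi(-b)$ in $\int\omega_1$ to get
$$\Pi=\int_0^Ne^{-y}\,\Phi(b(y)-q)\,dy.$$
For fixed $y$ we have $b(y)=b_0-(\log y+o(1))/b_0$. By (6.12), the ratio $\Phi(b(y)-q)/\Phi(b_0-q)$ tends to $y^{1-1/z}$. For $y\ge1$ the ratio is at most 1. For $y<1$ we have $b(y)-b_0\le b_0^{-1}\log(1/y)$, so the ratio is at most $y^{-q\eta(b_0)/b_0}$, and $q\eta(b_0)/b_0\to1/z-1<1$. Dominated convergence gives
$$\Pi\sim\Gamma(2-1/z)\,\Phi(b_0-q).$$
This eventually exceeds $1/L$, so the local term is negligible.

In (iii), $\limsup n/q<\frac12$. For $z=\frac12$, the tail estimates in Case 1 of Lemma 6.3 apply to $\omega_0$ as well. Also $N\Phi(-b)\to0$ uniformly for $b/q$ near $\frac12$. Hence
$$\Pi\sim\int\omega_0=N\Phi(-q/\sqrt2)\sim\frac{L\sqrt Q\,e^{-Q/4}}{\sqrt\pi}.$$
Since $\chi(\frac12)=\frac18$ and $12m(\frac12)=(1+3/\sqrt5)/2$, the result follows. □
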